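# Sublinear Transfer in Policy Search with a Generative Model via Sieved Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy search in a target task whose dynamics may differ from those of a known source task on each of $N$ cells of the state-action space. Learning the target model takes $\Omega(N)$ samples in the worst case. We show that source trajectories can be reweighted without learning it. Suppose that the target can be sampled at any cell, that the best policy of a finite class is covered by a known measure, and that the squared Hellinger distance between the transition kernels integrates to at most $K\ge1$ under this measure. For tasks with finitely many outcomes per step, we find an $\epsilon$-optimal policy in the class from $N^{1-\gamma}$ target transitions, where $\gamma=\widetilde\Omega(\epsilon/(K\log T))$ and $T$ is the horizon. This bound omits a factor that is polylogarithmic in $N$ and in the size of the class and, for fixed $K$ and $\epsilon$, quasi-polynomial in the other parameters. The same holds for Gaussian dynamics with a cellwise constant shift and mean squared model error in place of Hellinger distance. On tasks with binary outcomes, we prove that no algorithm can guarantee more than $\gamma=O(\epsilon/K)$. Algorithms that choose their samples in advance cannot guarantee more than $\gamma=O(T^{-1/2})$, even for constant $K$ and $\epsilon$. Our results concern sample complexity only.

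## 1. Introduction

A reinforcement learning (RL) agent that faces a new task often has a model of a related one, such as a simulator. Such models are rarely accurate everywhere. They tend to be good on most transitions and badly wrong on a few, and the agent does not know which. Over a long horizon, a few errors can make the best source policy useless in the target.

Tirinzoni et al. (2019) proposed to correct this mismatch by importance weighting of source trajectories. When the target dynamics are unknown, they compute the weights from an estimated model. Their error bound (Theorem 4.1 in that paper) contains the expected squared error of this model along a trajectory, so it becomes small only once the model has been learned. They also argue that reweighting should tolerate model errors better than planning does. This raises a basic question: *must the target model be learned at all before source trajectories can be transferred?*

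In this paper, we show that it need not be, provided that the agent can choose where to sample the target. Let $N$ be the number of cells on which the tasks may differ, and let $K\ge1$ bound the average discrepancy accumulated in an episode. We estimate the returns of all covered policies in a class while inspecting a vanishing fraction of the cells. For fixed values of the other parameters, the number of inspected cells is $N^{1-\gamma}$ up to polylogarithmic factors, with the following worst-case exponents.

| Access to the target | Exponent | Result |
|---|---|---|
| Adaptive, our algorithm | $\gamma=\widetilde\Omega\big(\epsilon/(K\log T)\big)$ | Theorem 3.1 |
| Adaptive, any algorithm | $\gamma=O(\epsilon/K)$, with $T=\Theta(K/\epsilon)$ | Theorem 6.1 |
| Non-adaptive, any algorithm | $\gamma=O(T^{-1/2})$, with constant $K,\epsilon$ | Theorem 6.2 |

Here $\widetilde\Omega$ hides a factor logarithmic in $(K/\epsilon)\log T$. Thus the optimal worst-case exponent is $\epsilon/K$ up to logarithmic factors, and a fixed dataset cannot attain it over long horizons.

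The main difficulty is that the source is accurate only on average. The importance weight has a series expansion whose low-order terms can be estimated from few cells, but rare trajectories that meet many erroneous cells make the truncated series explode. We overcome this through a dichotomy. If the erroneous cells often occur together, inspecting the neighborhoods of a few of them reveals the others, and their effect can be handled exactly. If they do not, a small random sample predicts them well enough to discard the dangerous trajectories.

The result has three limitations. It requires a generative model of the target. The factor multiplying $N^{1-\gamma}$ is large, so the saving is asymptotic in $N$. Finally, the algorithm enumerates the policy class and computes source expectations exactly.

## 2. Preliminaries

**Policy Search** A task has state space $\mathcal S$, action space $\mathcal A$, horizon $T$ and transition kernel $\mathcal P$. A trajectory $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ has a known return $\mathcal R(\tau)\in[0,1]$. We write $\mathbb P^\pi$ for its law under policy $\pi$ in the target, and $J(\pi)=\mathbb E^\pi[\mathcal R]$. The agent searches in a finite class $\Pi$. We fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1/2)$, and set $d=\lceil\log(2|\Pi|/\delta)\rceil$.

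**Source and Target Tasks** The source has a known kernel $\mathcal P_0$ and shares a known initial distribution with the target. Its trajectory law is $\mathbb P_0^\pi$. The set $\mathcal S\times\mathcal A$ is partitioned into a known collection $\mathcal X$ of $N$ *cells*. We denote by $x_t$ the cell of $(s_t,a_t)$, and write $x\in\tau$ if $\tau$ visits $x$.

A *probe* of a cell reveals $\mathcal P$ on that cell. We first count probes, and replace them by sampled transitions in Section 4. The discrepancy of a cell and the *load* of a trajectory are

$$v(x)=\sup_{(s,a)\in x}h^2\big(\mathcal P(\cdot|s,a),\mathcal P_0(\cdot|s,a)\big),\qquad V(\tau)=\sum_{t=1}^Tv(x_t),$$

where $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. The agent is given numbers $C,K\ge1$ and a measure $m:\mathcal X\to[0,\infty)$ with $\sum_xm(x)\le CT$.

**Assumption 1** (Average gap). $\langle m,v\rangle:=\sum_xm(x)v(x)\le K$.

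For instance, $m(x)$ may be $C$ times the expected number of visits to $x$ under a reference policy. No individual cell is assumed to be accurate.

**Importance Weights** Let $w_t$ be the likelihood ratio of $\mathcal P$ to $\mathcal P_0$ at the $t$-th transition, with $w_t=\infty$ on the singular part. We fix a truncation level $\Gamma\ge4$.

**Definition 2.1** (Coverage). *A policy $\pi$ is covered if*

$$\mathbb E^\pi\Big[\sum_t\mathbf 1\{x_t=x\}\Big]\le m(x)\quad\text{for all }x\in\mathcal X,\tag{1}$$

*and $\mathbb P^\pi(\max_tw_t>\Gamma)\le\epsilon/10$.*

Only the policy with which we compete must be covered. In the settings of Section 4, the second condition can be dropped. We write $B=CT\Gamma/\epsilon$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**The Cost of Learning the Model** Suppose that each cell emits a fair bit in the source and a fixed bit in the target, with the fixed bits drawn independently and uniformly. At an unprobed cell, a model that emits $1$ with probability $q$ has expected discrepancy $2-\sqrt q-\sqrt{1-q}\ge2-\sqrt2$, which is the discrepancy of the source. Hence, for uniform $m$, even halving the expected gap takes $\Omega(N)$ probes.

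## 3. Transfer via Sieved Importance Weights

We use the parameters

$$\epsilon_0=\frac\epsilon{40},\quad G=\Big\lceil\frac K{\epsilon_0}\Big\rceil,\quad\lambda=52,\quad H=2\lambda G,\quad\ell=\lceil4H\log(1+2\lambda T)\rceil,\quad k=3H+\ell.$$

Thus $k=\Theta((K/\epsilon)\log 2T)$. Let $\mathcal J=\{1,2,4,\dots\}\cap[1,k]$, and set

$$\gamma=\frac1{5k|\mathcal J|}=\Theta\Big(\frac1{k\log k}\Big),\qquad p=N^{-\gamma}.\tag{2}$$

We first make the visits diffuse. Split each cell $x$ into $\max\{1,\lceil Nm(x)/(CT)\rceil\}$ copies, divide $m(x)$ equally among them, and label each visit with an independent uniform copy. This at most doubles $N$ and preserves Assumption 1 and coverage. We may therefore assume $m(x)\le2CT/N$.

Next, let $F_\pi=\{x:\mathbb P_0^\pi(x\in\tau)>Tm(x)/\epsilon_0\}$. Let $\rho_\pi$ be the sub-probability measure obtained by restricting $\mathbb P_0^\pi$ to trajectories that avoid $F_\pi$. Since a trajectory visits at most $T$ cells,

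$$m(F_\pi)\le\epsilon_0,\qquad\rho_\pi(x\in\tau)\le B^{O(1)}/N\quad\text{for all }x.\tag{3}$$

We write $\rho_\pi[f]$ for $\int f\,d\rho_\pi$.

### 3.1. Damped Importance Weights

Put $y_t=w_t\mathbf 1\{w_t\le\Gamma\}-1$, and $y_S=\prod_{t\in S}y_t$ for a set of times $S$. The weight of a trajectory and its low-order part are

$$W=\prod_t(1+y_t)=\sum_Sy_S,\qquad\widehat W=\sum_{|S|\le2H}y_S.$$

These can be far apart when the load is large. We therefore multiply them by

$$\chi(V)=e^{-\lambda V}\sum_{i=0}^H\frac{(\lambda V)^i}{i!}.$$

This is the probability that a Poisson variable of mean $\lambda V$ is at most $H$.

**Proposition 3.1.** *If $V\le G$, then $\chi(V)\ge1-\epsilon_0$. For every target and policy, $\mathbb E_0^\pi[\chi(V)|W-\widehat W|]\le\epsilon_0$.*

The remaining obstacle is the factor $e^{-\lambda V}$, which depends on every cell of the trajectory.

### 3.2. A Multi-level Sieve

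Fix a nonempty set $U\subseteq\Pi$, and let $\rho=|U|^{-1}\sum_{\pi\in U}\rho_\pi$. For each level $j\in\mathcal J$, define the neighborhoods

$$\mathcal N_j(z)=\{z\}\cup\{x:\rho(x\in\tau,\ z\in\tau)\ge p^{2j}/N\}.$$

They are symmetric and can be computed from the source alone. Given $\tau$ and a set of times $S$, let $x(S)$ be the set of cells visited at these times. The *closure* of $S$ is

$$D(S)=\big\{t:\ |\mathcal N_j(x_t)\cap x(S)|\ge j\text{ for some }j\in\mathcal J\big\}.$$

The map $D$ is monotone, and $S\subseteq D(S)$. A large neighborhood is costly to probe, so it is used only when many selected cells share the cost.

For a sequence $t_1>\dots>t_r$, put $S_i=S\cup\{t_1,\dots,t_i\}$. Call the sequence *$S$-admissible* if $t_i\notin D(S_{i-1})$ for every $i$. With $q_t=e^{-\lambda v(x_t)}$, define

$$\omega_S(t_1,\dots,t_r)=\prod_{t\in D(S)}q_t\ \prod_{i=1}^r\Big[(1-q_{t_i})\prod_{t<t_i,\ t\in D(S_i)\setminus D(S_{i-1})}q_t\Big].$$

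These are the terms of an inclusion-exclusion expansion of $e^{-\lambda V}$ that treats the closure exactly. The *sieved weight* is

$$\Phi=\Big(\sum_{i=0}^H\frac{(\lambda V)^i}{i!}\Big)\sum_{|S|\le2H}y_S\sum_{r=0}^{\ell-1}(-1)^r\sum_{(t_1,\dots,t_r)}\omega_S(t_1,\dots,t_r).\tag{4}$$

Here and below, sums over sequences are restricted to $S$-admissible ones. For $b:\mathcal X\to[0,2]$, define

$$\Psi_b=(1+2\lambda T)^H\lambda^\ell\sum_{|S|\le2H}|y_S|\sum_{(t_1,\dots,t_\ell)}\prod_{i=1}^\ell b(x_{t_i}),\qquad\kappa_b=\mathbf 1\Big\{\sum_tb(x_t)\le G\Big\}.\tag{5}$$

**Proposition 3.2.** *On every trajectory, $|\Phi-\chi(V)\widehat W|\le\Psi_v$. Moreover, $\rho[\kappa_b\Psi_b]\le\epsilon_0$ for every $b$.*

### 3.3. Learning Which Trajectories to Discard

If $v$ were known, discarding trajectories with $\kappa_v=0$ would make the error small. We cannot afford to learn $v$, but we can learn a penalty $b$ with the same effect. Let

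$$\mathcal K=\{b\in[0,2]^{\mathcal X}:\langle m,b\rangle\le K\}.$$

By Markov's inequality, every $b\in\mathcal K$ discards at most an $\epsilon_0$ fraction of the target trajectories of a covered policy.

**Proposition 3.3.** *With $B^{O(k)}pN$ probes in expectation, one can compute a random $b\in\mathcal K$ such that, under Assumption 1, $\mathbb E\,\rho[\kappa_b\Psi_v]\le2\epsilon_0$.*

The procedure is projected stochastic gradient ascent. Its number of steps does not depend on $N$, because one small random set of cells informs every coordinate of the gradient.

Given $b$, we associate with each policy a reweighted return and an error certificate,

$$Z_\pi=\rho_\pi[\kappa_b\mathcal R\Phi],\qquad Y_\pi=\rho_\pi[\kappa_b\Psi_v].$$

**Proposition 3.4.** *For every target, all the numbers $Z_\pi,Y_\pi$ with $\pi\in U$ can be estimated within $\epsilon_0$, simultaneously with probability at least $1-\delta/(2d)$, using $B^{O(k)}d\,pN$ probes in expectation.*

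Proposition 3.3 controls the certificates only on average over $U$. Algorithm 1 therefore settles the policies with small certificates and rebuilds the neighborhoods around those that remain.

---

**Algorithm 1** Transfer via Sieved Importance Weights

**Require:** source model, class $\Pi$, measure $m$, parameters $C,K,\Gamma,\epsilon,\delta$

1. Set $U\leftarrow\Pi$ and $\widehat J(\pi)\leftarrow0$ for all $\pi$.
2. Repeat $d$ times, or until $U$ is empty:
   - Form $\rho$ and the neighborhoods $\mathcal N_j$ from $U$.
   - Compute $b$ as in Proposition 3.3.
   - Compute $\widehat Z_\pi,\widehat Y_\pi$ for $\pi\in U$ as in Proposition 3.4.
   - For each $\pi\in U$ with $\widehat Y_\pi\le9\epsilon_0$, set $\widehat J(\pi)\leftarrow\widehat Z_\pi$ and remove $\pi$ from $U$.
3. Return $\widehat\pi\in\arg\max_\pi\widehat J(\pi)$.

---

**Theorem 3.1** (Sublinear transfer). *For every target, Algorithm 1 makes at most*

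$$B^{O(k)}\,d^2\,N^{1-\gamma}$$

*probes in expectation, where $k=\Theta((K/\epsilon)\log2T)$ and $\gamma=\Theta(1/(k\log k))$. With probability at least $1-\delta$:*

*(i) $\widehat J(\pi)\le J(\pi)+\epsilon/2$ for every $\pi\in\Pi$;*

*(ii) if Assumption 1 holds, $\widehat J(\pi)\ge J(\pi)-\epsilon/2$ for every covered $\pi\in\Pi$.*

*In particular, under Assumption 1, $J(\widehat\pi)\ge J(\pi)-\epsilon$ for every covered $\pi\in\Pi$.*

**Remark 3.1** (A polynomial prefactor). No cell has to be probed twice. Since $\min\{X,N\}\le X^{1/k}N^{1-1/k}$, the expected number of distinct probes is also at most $B^{O(1)}d^{2/k}N^{1-\gamma/k}$.

### 3.4. Robustness to Negative Transfer

Part (i) of Theorem 3.1 needs neither Assumption 1 nor coverage. A poor source can make a policy look worse than it is, but not substantially better. An agent that knows the return of a baseline policy can switch only when $\widehat J(\widehat\pi)$ exceeds it by $\epsilon/2$. With probability $1-\delta$, its final policy is then at least as good as the baseline.

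This also handles several sources when we do not know which one is close. We run the algorithm for each source, dividing $\delta$ among the runs, and keep the largest estimate of each policy. Both conclusions hold as soon as one source satisfies the hypotheses of part (ii).

## 4. The Case of Sampled Transitions

We now suppose that the agent has only a generative model, which returns one target transition from a chosen state-action pair. In this section, "covered" means only (1). As before, $k=\Theta((K/\epsilon)\log2T)$ and $\gamma=\Theta(1/(k\log k))$.

### 4.1. Finitely Many Outcomes

Suppose that each transition first draws one of $Q$ outcomes, with a law that depends on the cell and on the task. The next state records the outcome and otherwise follows a known rule shared by the tasks. This includes tabular tasks with $N=|\mathcal S||\mathcal A|$ and known lists of at most $Q$ possible successors.

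**Corollary 4.1.** *In this setting, conclusions (i) and (ii) of Theorem 3.1 can be achieved with probability at least $1-\delta$ from an expected number of target transitions at most*

$$(QCT/\epsilon)^{O(k)}\,d^2\log(N/\delta)\,N^{1-\gamma}.$$

No absolute continuity is required. For deterministic tasks, Assumption 1 says that the cells on which the source is wrong have $m$-measure at most $K/2$.

### 4.2. Gaussian Dynamics

As in Tirinzoni et al. (2019), let $s_{t+1}=f(s_t,a_t)+\sigma\xi_t$, with standard Gaussian noise in $\mathbb R^n$ and known $\sigma$. The source function $f_0$ is arbitrary and known. We assume $f=f_0+u$, where $u$ is constant on each cell.

**Corollary 4.2.** *In this setting, replace Assumption 1 by $\sum_xm(x)\|u(x)\|^2/\sigma^2\le K$. Then conclusions (i) and (ii) of Theorem 3.1 can be achieved with probability at least $1-\delta$ from an expected number of target transitions at most*

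$$n\,(CTe^{K/\epsilon}/\epsilon)^{O(k)}\,d^2\log(N/\delta)\,N^{1-\gamma}.$$

**Discussion** To guarantee accuracy $\epsilon$, the bound for plug-in weights requires the accumulated squared model error to fall to order $\epsilon^2\sigma^2$. Corollary 4.2 allows it to remain any fixed multiple of $\sigma^2$. This gives a precise sense in which reweighting can work long before the target model is known.

## 5. Related Works

The closest work is that of Tirinzoni et al. (2019), whose setting of a known source and an unknown target we adopt. It builds on methods that transfer single transitions (Lazaric et al., 2008; Tirinzoni et al., 2018). Unlike ours, their algorithm uses only ordinary target episodes. Simulators have also been used to learn exploration policies (Wagenmaker et al., 2024) and to build control variates (Hemo et al., 2026).

Several papers establish limits on the use of an approximate model. Jiang (2018) shows that an error at a single unknown state-action pair can make a model useless. Feng et al. (2019) assume uniform closeness and obtain bounds proportional to the number of potentially optimal state-action pairs. Qu et al. (2024) show that shifted source data do not improve the worst-case tabular complexity. These results compete with all policies. Ours show that a restricted class and coverage permit a sublinear bound, even when the model is accurate only on average.

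Without a source, trajectory trees (Kearns et al., 1999) cost about $|\mathcal A|^T\log|\Pi|/\epsilon^2$ samples, and are preferable when $|\mathcal A|^T$ is small. Jia et al. (2023) and Krishnamurthy et al. (2025) study when such exponential costs can be avoided.

Our tools have several precedents. Expansions around an approximate model appear in Rakhsha et al. (2022). Unbiased estimation of higher-order terms is a standard method in functional estimation (Robins et al., 2008; Koltchinskii & Li, 2023), and Kong et al. (2020) estimate optimal bandit values from a sublinear number of samples. Fischer et al. (2015) and Dall'Agnol et al. (2021) convert suitable $q$-query algorithms into sampling algorithms with exponent $1-1/\mathrm{poly}(q)$. An episode corresponds to $q=T$, whereas our exponent depends only logarithmically on $T$.

The expansion (4) is in the spirit of improved Bonferroni inequalities (Dohmen, 2003). Proposition 3.3 is inspired by hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015) and by boosting proofs of regularity lemmas (Trevisan et al., 2009). It uses the regret bound of Zinkevich (2003). Penalizing model error is common in offline RL (Yu et al., 2020). The moment-matching priors in Theorem 6.2 follow Wu & Yang (2019). Our contribution is the multi-level closure, which makes it possible both to evaluate the weights and to learn the penalty from a sublinear sample.

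## 6. Lower Bounds

Both lower bounds hold against exact probes, and hence against sampled transitions. The instances have binary outcomes, every policy is covered, and $\Pi$ contains an optimal policy. The algorithm may output any policy. We say that it *succeeds* if, for every binary-outcome target that satisfies Assumption 1 and under which all policies are covered, its output is $\epsilon$-optimal with probability at least $2/3$. Below, $c$ is a sufficiently large absolute constant.

### 6.1. Adaptive Algorithms

**Theorem 6.1.** *Let $K\ge1$, $\epsilon\le1/20$, $L=\lfloor K/(10\epsilon)\rfloor$ and $N\ge cL^5$. There is an instance with $T=L+1$, $C=2$, $\Gamma=4$ and $\log|\Pi|\le L\log N$ on which every successful algorithm makes at least $N^{1-1/L}/(cL)$ probes in expectation for some target.*

On these instances, Theorem 3.1 gives $\gamma=\Omega(1/(L\log^2L))$. Its exponent is therefore optimal up to a factor $O(\log^2(K/\epsilon))$.

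### 6.2. Fixed Datasets

An algorithm is *non-adaptive* if it chooses all its probes, possibly at random, before seeing any answer.

**Theorem 6.2.** *Let $r\ge1$ be an integer and $N\ge cr^{10}$. There is an instance with $K=1$, $\epsilon=1/600$, $C=3$, $T=\Gamma=100r^2+1$ and $\log|\Pi|\le T\log N$ on which every successful non-adaptive algorithm makes at least $N^{1-1/(r+1)}/(cr^2)$ probes in expectation.*

In this instance, the cells visited by a policy do not depend on the target. The bound therefore also applies to the number of transitions in trajectories logged by a fixed behavior policy. For $r=\lceil\log N\rceil$, a fixed dataset needs $\Omega(N/\log^2N)$ transitions. For large $N$, Corollary 4.1 needs at most $N^{1-1/(\log\log N)^2}$ on the same instance.

## 7. Conclusion

We showed that a source model which is accurate only on average can support policy search while almost all of the target remains unobserved. Under coverage and generative access, the worst-case saving in the exponent is $\epsilon/K$ up to logarithmic factors. Attaining it over long horizons requires adaptive sampling.

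We do not know whether ordinary target episodes can replace the generative model, or whether the factor $\log T$ in the exponent is necessary. A computationally efficient version is also open.

## References

Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

Dall'Agnol, M., Gur, T., and Lachish, O. A structural theorem for local algorithms with applications to coding, testing, and privacy. In *SODA*, 2021.

Dohmen, K. *Improved Bonferroni Inequalities via Abstract Tubes*. Springer, 2003.

Feng, F., Yin, W., and Yang, L. F. How does an approximate model help in reinforcement learning? *arXiv:1912.02986*, 2019.

Fischer, E., Lachish, O., and Vasudev, Y. Trading query complexity for sample-based testing and multi-testing scalability. In *FOCS*, 2015.

Hemo, O., Sefi, I., Mutti, M., Tamar, A., and Levy, K. Y. Simulation-aided reinforcement learning with control variates. *arXiv:2611.12643*, 2026.

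Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

Jiang, N. PAC reinforcement learning with an imperfect model. In *AAAI*, 2018.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

Koltchinskii, V. and Li, M. Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:2310.16129*, 2023.

Kong, W., Valiant, G., and Brunskill, E. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. In *COLT*, 2025.

Lazaric, A., Restelli, M., and Bonarini, A. Transfer of samples in batch reinforcement learning. In *ICML*, 2008.

Qu, C., Shi, L., Panaganti, K., You, P., and Wierman, A. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. *arXiv:2411.03810*, 2024.

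Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A. Operator splitting value iteration. In *NeurIPS*, 2022.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Saxton, D. and Thomason, A. Hypergraph containers. *Inventiones Mathematicae*, 2015.

Tirinzoni, A., Sessa, A., Pirotta, M., and Restelli, M. Importance weighted transfer of samples in reinforcement learning. In *ICML*, 2018.

Tirinzoni, A., Salvini, M., and Restelli, M. Transfer of samples in policy search via multiple importance sampling. In *ICML*, 2019.

Trevisan, L., Tulsiani, M., and Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

Wagenmaker, A., Huang, K., Ke, L., Boots, B., Jamieson, K., and Gupta, A. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. *arXiv:2410.20254*, 2024.

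Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Yu, T., Thomas, G., Yu, L., Ermon, S., Zou, J., Levine, S., Finn, C., and Ma, T. MOPO: Model-based offline policy optimization. In *NeurIPS*, 2020.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Proofs

### A.1. Proof of Proposition 3.1

Let $X$ be Poisson with mean $\lambda V$. If $V\le G$, Chebyshev's inequality gives $\Pr(X>2\lambda G)\le1/(\lambda G)\le\epsilon_0$. For every $V$,

$$\chi(V)\le2^H\,\mathbb E[2^{-X}]=2^He^{-26V}.\tag{6}$$

Every complex $\alpha$ satisfies $|1+\alpha|\le1+\operatorname{Re}\alpha+\min\{|\alpha|^2/2,2|\alpha|\}$. We apply this to $\alpha=\zeta y_t$ with $|\zeta|=2$. Considering separately $w_t\le4$, $4<w_t\le\Gamma$ and $w_t>\Gamma$ gives

$$\min\{2y_t^2,4|y_t|\}\le18(\sqrt{w_t}-1)^2.$$

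Conditionally on the history up to $(s_t,a_t)$, the source expectation of $y_t$ is $-\mathcal P(w_t>\Gamma\mid s_t,a_t)$. Its absolute value is at most $4v(x_t)$, because $d\mathcal P\le4(\sqrt{d\mathcal P}-\sqrt{d\mathcal P_0})^2$ wherever $w_t>4$. The conditional expectation of $|1+\zeta y_t|$ is therefore at most $1+26v(x_t)$. Iterating,

$$\mathbb E_0^\pi\Big[e^{-26V}\prod_t|1+\zeta y_t|\Big]\le1.$$

The coefficient of $\zeta^i$ in $\prod_t(1+\zeta y_t)$ is $W_i=\sum_{|S|=i}y_S$. Cauchy's formula on $|\zeta|=2$ gives $\mathbb E_0^\pi[e^{-26V}|W_i|]\le2^{-i}$. By (6),

$$\mathbb E_0^\pi[\chi(V)|W-\widehat W|]\le2^H\sum_{i>2H}2^{-i}=2^{-H}\le\epsilon_0.\qquad\square$$

### A.2. Proof of Proposition 3.2

For any set of times $I$, telescoping gives

$$\prod_{t\in I}q_t=1-\sum_{t'\in I}(1-q_{t'})\prod_{t\in I,\,t<t'}q_t.\tag{7}$$

Fix $S$. For an admissible sequence, let $I_r=\{t<t_r\}\setminus D(S_r)$, with $t_0=T+1$. Its admissible extensions are exactly the times $t_{r+1}\in I_r$. The part of $I_r$ before $t_{r+1}$ is the disjoint union of $I_{r+1}$ and $\{t<t_{r+1}\}\cap(D(S_{r+1})\setminus D(S_r))$. Hence (7) gives

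$$\omega_S(t_1,\dots,t_r)\prod_{t\in I_r}q_t=\omega_S(t_1,\dots,t_r)-\sum_{t_{r+1}\in I_r}\omega_S(t_1,\dots,t_{r+1})\prod_{t\in I_{r+1}}q_t.$$

For $r=0$, the left side is $e^{-\lambda V}$. After $\ell$ iterations, the alternating sum in (4) differs from $e^{-\lambda V}$ by at most

$$\sum_{(t_1,\dots,t_\ell)}\omega_S(t_1,\dots,t_\ell)\le\lambda^\ell\sum_{(t_1,\dots,t_\ell)}\prod_iv(x_{t_i}).$$

The first factor in (4) is at most $(1+2\lambda T)^H$. This proves the first claim.

If $\kappa_b=1$, the sum of $\prod_ib(x_{t_i})$ over all decreasing sequences of length $\ell$ is at most $G^\ell/\ell!$. Each $|y_t|$ has conditional source expectation at most $2$, so $\sum_{|S|\le2H}\rho[|y_S|]\le(1+2T)^{2H}$. Since $\ell\ge e^2\lambda G$,

$$\rho[\kappa_b\Psi_b]\le(1+2\lambda T)^{3H}\Big(\frac{e\lambda G}\ell\Big)^\ell\le(1+2\lambda T)^{3H}e^{-\ell}\le2^{-H}\le\epsilon_0.\qquad\square$$

### A.3. Proof of Proposition 3.3

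In (5), use the identity

$$\prod_iv(x_{t_i})-\prod_ib(x_{t_i})=\sum_i(v-b)(x_{t_i})\prod_{i'<i}v(x_{t_{i'}})\prod_{i'>i}b(x_{t_{i'}}).$$

Grouping the terms by $z=x_{t_i}$ defines a vector $g_b\ge0$ such that

$$\rho[\kappa_b(\Psi_v-\Psi_b)]=\langle g_b,v-b\rangle.\tag{8}$$

A term of $g_b(z)$ depends on the target only through the cells $E=x(S_{i-1})$. We have $|E|\le k$, and admissibility gives

$$|E\cap\mathcal N_j(z)|<j\quad\text{for all }j\in\mathcal J.\tag{9}$$

Write $g_b(z)=\sum_Eg_b(z,E)$ according to this set. Each trajectory contributes $B^{O(k)}$ terms of size at most $B^{O(k)}$. Therefore, for every set of cells $E'$,

$$\sum_{E\supseteq E'}g_b(z,E)\le B^{O(k)}\rho(E'\cup\{z\}\subseteq\tau).\tag{10}$$

**Estimating the gradient.** Form $\Omega$ by including each cell independently with probability $p$, and probe its cells. The estimator

$$\widehat g_b(z)=\sum_Eg_b(z,E)\,p^{-|E|}\,\mathbf 1\{E\subseteq\Omega\}$$

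is computable and unbiased. By (10),

$$\mathbb E[\widehat g_b(z)^2]=\sum_{E_1,E_2}g_b(z,E_1)g_b(z,E_2)\,p^{-|E_1\cap E_2|}\le B^{O(k)}\sum_{E'}p^{-|E'|}\rho(E'\cup\{z\}\subseteq\tau)^2,$$

where $E'$ ranges over sets of at most $k$ cells that satisfy (9).

By (3), the empty set contributes at most $B^{O(k)}/N^2$. For nonempty $E'$, choose $j\in\mathcal J$ with $j\le|E'|<2j$. By (9), some cell of $E'$ lies outside $\mathcal N_j(z)$, so

$$\rho(E'\cup\{z\}\subseteq\tau)\le p^{2j}/N\le p^{|E'|}/N.$$

Moreover, $\sum_{E'}\rho(E'\cup\{z\}\subseteq\tau)\le(T+1)^k\rho(z\in\tau)\le B^{O(k)}/N$. Summing over $z$, we obtain

$$\mathbb E\|\widehat g_b\|_2^2\le\Lambda^2/N\quad\text{for all }b\in\mathcal K,$$

with a known $\Lambda=B^{O(k)}$.

**Updating the penalty.** Let $R=\lceil4\Lambda^2/\epsilon_0^2\rceil$ and $\eta=2N/(\Lambda\sqrt R)$. Start from $b_1=0$. Let $b_{i+1}$ be the Euclidean projection of $b_i+\eta\widehat g_{b_i}$ onto $\mathcal K$, with a fresh $\Omega$ at each step. Under Assumption 1, $v\in\mathcal K$, and hence

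$$\|b_{i+1}-v\|_2^2\le\|b_i-v\|_2^2-2\eta\langle\widehat g_{b_i},v-b_i\rangle+\eta^2\|\widehat g_{b_i}\|_2^2.$$

Sum over $i\le R$, take expectations, and use $\|v\|_2^2\le4N$:

$$\frac1R\sum_{i=1}^R\mathbb E\langle g_{b_i},v-b_i\rangle\le\frac{2N}{\eta R}+\frac{\eta\Lambda^2}{2N}=\frac{2\Lambda}{\sqrt R}\le\epsilon_0.$$

Output a uniformly chosen iterate $b$. By (8) and Proposition 3.2, $\mathbb E\,\rho[\kappa_b\Psi_v]\le2\epsilon_0$. The expected number of probes is $RpN$ for every target. $\square$

### A.4. Proof of Proposition 3.4

Expand the powers of $V$ in (4). Both $\Phi$ and $\Psi_v$ are then sums of $B^{O(k)}$ terms of absolute value at most $B^{O(k)}$. Each term depends on the target only through $x(D(S^+))$, for a set $S^+$ of at most $k$ times.

**Covering the closure.** By (3),

$$|\mathcal N_j(z)|\le1+Np^{-2j}\,T\rho(z\in\tau)\le B^{O(1)}p^{-2j}.$$

Thus the ball $\mathcal N_j^2(z)=\bigcup_{x\in\mathcal N_j(z)}\mathcal N_j(x)$ has at most $B^{O(1)}p^{-4j}$ cells.

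Fix a term and a level $j$. Among the cells $z\in\tau$ with $|\mathcal N_j(z)\cap x(S^+)|\ge j$, choose a maximal family $\mathcal C_j$ for which these intersections are disjoint. Then $|\mathcal C_j|\le k/j$. By maximality and symmetry, every such cell lies in $\mathcal N_j^2(z')$ for some $z'\in\mathcal C_j$. These balls, over all levels, cover $x(D(S^+))$. Choosing their centers requires no knowledge of the target.

**Sampling the centers.** Independently for each $j$, form $\Omega_j$ by including each cell with probability $p^{4j+1}$. Probe $\mathcal N_j^2(z)$ for every $z\in\Omega_j$. The expected number of probes is at most $B^{O(1)}|\mathcal J|pN$.

A term can be evaluated whenever $\mathcal C_j\subseteq\Omega_j$ for all $j$. By (2), this event has probability at least

$$\prod_{j\in\mathcal J}p^{(4j+1)k/j}\ge p^{5k|\mathcal J|}=1/N.$$

Multiply each term by the indicator of its event and divide by the probability of that event. This gives an unbiased estimate $X(\tau)$ of the integrand of $Z_\pi$, or of $Y_\pi$, with $\mathbb E[X(\tau)^2]\le B^{O(k)}N$.

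All centers belong to $\tau$. Hence $X(\tau)$ and $X(\tau')$ are independent when the trajectories share no cell. By Cauchy–Schwarz and (3),

$$\operatorname{Var}(\rho_\pi[X])\le B^{O(k)}N\sum_x\rho_\pi(x\in\tau)^2\le B^{O(k)}.$$

An average of $B^{O(k)}$ independent repetitions has error at most $\epsilon_0$ with probability at least $3/4$. The median of $O(d)$ such averages fails with probability at most $\delta/(4d|\Pi|)$. The same probes serve all policies, and a union bound completes the proof. $\square$

### A.5. Proof of Theorem 3.1

The probe count follows from Propositions 3.3 and 3.4 over $d$ rounds. With probability at least $1-\delta/2$, all estimates in all rounds are accurate within $\epsilon_0$.

On this event, a policy removed in a round with penalty $b$ has $Y_\pi\le10\epsilon_0$. Propositions 3.1 and 3.2 give

$$\big|\widehat J(\pi)-\rho_\pi[\kappa_b\mathcal R\chi(V)W]\big|\le12\epsilon_0.\tag{11}$$

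By a change of measure,

$$\rho_\pi[\kappa_b\mathcal R\chi(V)W]=\mathbb E^\pi\big[\mathcal R\,\kappa_b\,\chi(V)\,\mathbf 1\{\tau\text{ avoids }F_\pi,\ \max_tw_t\le\Gamma\}\big].\tag{12}$$

This is at most $J(\pi)$. A policy that is never removed has $\widehat J(\pi)=0$. This proves (i).

Now suppose that Assumption 1 holds and $\pi$ is covered. By (1), (3) and Markov's inequality, each of the events

$$\{\tau\text{ meets }F_\pi\},\qquad\{\kappa_b=0\},\qquad\{V>G\}\tag{13}$$

has target probability at most $\epsilon_0$. By Proposition 3.1, (12) is at least $J(\pi)-4\epsilon_0-\epsilon/10$. If $\pi$ is removed, (11) therefore gives $\widehat J(\pi)\ge J(\pi)-\epsilon/2$.

It remains to show that all policies are removed. Conditionally on earlier rounds, Proposition 3.3 and Markov's inequality show that the expected fraction of $\pi\in U$ with $Y_\pi>8\epsilon_0$ is at most $1/4$. All other policies are removed when the estimates are accurate. The probability that all estimates are accurate and some policy survives $d$ rounds is thus at most $|\Pi|4^{-d}\le\delta/2$. $\square$

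### A.6. Proofs of Corollaries 4.1 and 4.2

Associate with each cell an estimate of its kernel, built from independent transitions at a fixed pair in that cell. These transitions are drawn only if the cell is probed. The estimates define a kernel $\mathcal P'$ that can be probed exactly. We run Algorithm 1 on $\mathcal P'$ with accuracy $\epsilon/2$ and failure probability $\delta/2$.

In both settings, we ensure with probability $1-\delta/2$ that the trajectory laws under $\mathcal P'$ and $\mathcal P$ are within total variation $\epsilon/100$ for every policy. Returns then change by at most $\epsilon/100$. The proof of Theorem 3.1 uses (1) only to bound the union of the events (13), whose probability also changes by at most $\epsilon/100$. The resulting errors are at most $\epsilon/4+2\epsilon/100<\epsilon/2$. It remains to check the gap and the truncation condition for $\mathcal P'$.

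**Finitely many outcomes.** Use $O((Q+\log(N/\delta))(CT/\epsilon)^2)$ transitions per cell. With the required probability, every empirical outcome law is within total variation $\epsilon/(100CT)$ of the true one.

Mix each source outcome law with the uniform law, giving the latter weight $1/(CT)$, and use the result as the source. All likelihood ratios are then at most $QCT$, so $\Gamma=4QCT$ suffices. By the triangle inequality for $h$ and the bound $h^2\le2\,\mathrm{TV}$, the new gap is at most $3(K+3)\le12K$.

**Gaussian dynamics.** Use $O(CT(n+\log(N/\delta))/\epsilon^2)$ transitions per cell. With the required probability, the empirical shifts satisfy

$$\max_x\|\widehat u(x)-u(x)\|^2/\sigma^2\le\epsilon^2/(10^4CT).$$

The chain rule and Pinsker's inequality give the total variation bound. Also $\sum_xm(x)\|\widehat u(x)\|^2/\sigma^2\le3K$, which bounds the Hellinger gap.

Let $\beta=300K/\epsilon$ and $\Gamma=100Te^\beta/\epsilon$. The cells with $\|\widehat u\|^2/\sigma^2>\beta$ have $m$-measure at most $\epsilon/100$. Under $\mathcal P'$, a policy satisfying (1) visits one of them with probability at most $2\epsilon/100$. At any other cell, the likelihood ratio has conditional mean at most $e^\beta$ under $\mathcal P'$. By Markov's inequality, some ratio exceeds $\Gamma$ with probability at most $3\epsilon/100<\epsilon/20$, as required. $\square$

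### A.7. Proof of Theorem 6.1

Both lower bounds use the following task, with parameters $L$, $M$ and $\alpha$. The first action selects a shift $\theta\in\mathbb Z_M^L$. With probability $1-\alpha$, the episode is idle and has return zero. Otherwise, a uniform $i\in\mathbb Z_M$ is drawn. For $t=1,\dots,L$, the system then visits the cell $(t,i+\theta_t)$ and emits a bit whose law depends on that cell.

The state records the step, $\theta$, $i$ and the emitted bits. Later actions have no effect, so every policy is a mixture of shifts. We let $\Pi$ be the class of shifts. All other reachable pairs form one cell, where the tasks agree and $m=T$. We set $m=\alpha/M$ on the $LM$ layered cells. Unreachable cells with $m=0$ bring the total to $N$.

For a hidden shift $\theta^*$, call each set $\{(t,i+\theta_t^*):t\le L\}$ a *planted chain*. The $M$ planted chains partition the layered cells.

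Now take $M=\lfloor(N-1)/L\rfloor$ and $\alpha=10\epsilon$. We identify shifts that differ by a constant vector, which leaves $M^{L-1}$ shifts. The source emits fair signs. The return of a non-idle episode is $1$ if their product is positive, and $0$ otherwise.

The target emits a fixed sign $\sigma(t,i)$ at each cell. Its gap is $\alpha L(2-\sqrt2)\le K$, and its likelihood ratios are at most $2$. Draw $\theta^*$ uniformly, and draw the signs uniformly subject to having product $1$ on every planted chain. Then

$$J(\theta)=\frac\alpha2\big(1+\mathrm{corr}(\theta)\big),\qquad\mathrm{corr}(\theta)=\frac1M\sum_i\prod_t\sigma(t,i+\theta_t).$$

We have $\mathrm{corr}(\theta^*)=1$. For $\theta\ne\theta^*$, each product involves only proper subsets of planted chains, so it has mean zero. Changing one chain changes $\mathrm{corr}(\theta)$ by at most $2L/M$. By McDiarmid's inequality, all these correlations are at most $1/2$, except with probability $M^Le^{-M/(8L^2)}\le1/100$. On this event, every other shift loses at least $2.5\epsilon$. An $\epsilon$-optimal policy must then put more than half its mass on $\theta^*$, and so identifies it.

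Consider an algorithm with at most $n_0=\lfloor M^{1-1/L}/4\rfloor$ probes. Until it probes the last cell of a planted chain, new answers are independent fair signs. Couple it with a run in which all signs are independent and fair. That run is independent of $\theta^*$. Its probes contain a full chain for at most $n_0^L$ shifts, since one cell from each layer determines the shift. The probability of identifying $\theta^*$ is therefore at most

$$(n_0^L+1)/M^{L-1}\le1/16+1/M.$$

A successful algorithm with at most $n_0/4$ expected probes, stopped after $n_0$ probes, would identify $\theta^*$ with probability at least $2/3-1/4-1/100$. This is a contradiction, and $M\ge N/(2L)$ gives the stated bound. $\square$

### A.8. Proof of Theorem 6.2

Let $L=100r^2$.

**Two priors.** On $[1/L,1]$, consider

$$\varphi(z)=\frac{1-(1-z)^L}{Lz}\in[0,1].$$

We have $\varphi(1/L)>0.63$ and $\varphi(4/L)\le0.25$. A polynomial of degree below $r$ within $0.1$ of $\varphi$ would change by at least $0.18$ between these points. Markov's inequality for polynomials bounds its derivative by $2.2r^2/(1-1/L)\le3r^2$, so it can change by at most $0.09$. No such polynomial exists.

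By duality for uniform approximation, there are probability measures $\nu_0,\nu_1$ on $[1/L,1]$ that have equal moments of all orders below $r$ and satisfy $\int\varphi\,d\nu_0-\int\varphi\,d\nu_1\ge0.2$. Define $\mu_j(dz)=\nu_j(dz)/(Lz)$, placing the remaining mass at zero. Then $\mu_0$ and $\mu_1$ have mean $1/L$ and equal moments through order $r$. Writing $\beta_j=\int(1-z)^L\,d\mu_j$, we have $\beta_1-\beta_0\ge0.2$.

**The task.** Use two copies of the layered task in Section A.7, with $\alpha=1/6$ and $M=\lfloor(N-1)/(2L)\rfloor$. The first action selects both a copy and a shift. In the source, each cell emits an alarm with probability $1/L$. A non-idle episode has return $1$ if no alarm occurs, and $0$ otherwise. In the target, a cell either agrees with the source or is *faulty* and always emits an alarm. Likelihood ratios are at most $L$.

Draw $\theta^*$ uniformly from $\mathbb Z_M^L$, and assign $\mu_0,\mu_1$ to the copies in random order. Independently for each planted chain, draw $z$ from the prior of its copy. Then make each cell of the chain faulty independently with probability $z$.

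The expected number of faulty cells is $2M$. By Hoeffding's inequality, there are at most $3M$, except with probability $e^{-M/L^2}$. The gap is then at most $2\cdot3M\cdot\alpha/M=1$.

Fix a shift in the copy with prior $\mu_j$. A path that meets the planted chains in groups of sizes $L_1,L_2,\dots$ has no faulty cell with probability

$$\prod_g\int(1-z)^{L_g}\,d\mu_j\le\prod_g\beta_j^{L_g/L}=\beta_j.$$

Equality holds for $\theta^*$. Changing one chain changes the fraction of fault-free paths by at most $L/M$. By McDiarmid's inequality, all these fractions are within $1/40$ of their means, except with probability $4M^Le^{-M/(800L^2)}$.

For $N\ge cr^{10}$, both concentration events hold with probability at least $0.99$. The shift $\theta^*$ in the better copy then beats every shift in the other copy by at least

$$\tfrac16(1-1/L)^L(0.2-0.05)\ge\tfrac1{160}>2\epsilon.$$

A successful algorithm thus identifies the better copy with probability at least $0.66$.

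**Indistinguishability.** Fix a set of at most $n_0=M^{1-1/(r+1)}/8$ probes, chosen independently of $\theta^*$. The positions of a given planted chain are independent and uniform across layers. The probability that some chain contains more than $r$ probes is at most

$$2M(n_0/M)^{r+1}\le1/32.$$

Otherwise, conditionally on $\theta^*$, the law of the answers depends only on the first $r$ moments of the priors. It is therefore the same for both assignments of priors to copies.

A non-adaptive algorithm with at most $n_0/20$ expected probes consequently identifies the better copy with probability at most $1/2+1/20+1/32<0.66$. It cannot be successful, and $M\ge N/(4L)$ gives the stated bound. $\square$
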